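# A hybrid inertial algorithm with the optimal rate exponent for sectorial fixed point problems under an error bound, with an application to split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are often added to hybrid algorithms in the hope of accelerating their convergence to the nearest solution. We determine how much acceleration is possible. Let $F$ be a firmly nonexpansive mapping on a Hilbert space which has a zero and satisfies a linear error bound with constant $\kappa$. Suppose that the derivatives of its finite-dimensional compressions have numerical range in a sector of half-angle $\theta\in(0,\pi/2]$. We construct a hybrid algorithm with long-memory inertia, depending only on $\theta$, whose relative error after $n$ evaluations of $F$ is $O(\sqrt\kappa\,(\log n/n)^{1-\theta/\pi})$. The mapping need not be linear, smooth or a gradient. In infinite dimensions, no deterministic method has a better worst-case exponent. In particular, the optimal exponent is $1-1/m$ for $m$-cyclically monotone $F$, and it is $1/2$ for general nonexpansive fixed point problems. We also treat Hölder error bounds and split equilibrium problems.

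*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C60.

*Keywords.* hybrid algorithm, inertial acceleration, cyclic monotonicity, split equilibrium problem, oracle complexity.

## 1. Introduction

Many models in optimization and game theory can be written as equilibrium problems. Let $C$ be a nonempty closed convex subset of a real Hilbert space and let $f:C\times C\to\mathbb R$. The *equilibrium problem* asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
Given bifunctions $f_1,f_2$ on $C_1\subseteq H_1$, $C_2\subseteq H_2$ and a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* asks for a point of
$$\Omega=\{x\in EP(f_1):Ax\in EP(f_2)\}.$$

In 2012, He [11] solved the monotone split problem by resolvents and outer projections. Anh [1] combined extragradient steps for pseudomonotone bifunctions with the hybrid method of Haugazeau [10] (see also [5, 17]). In 2023, Hanjing, Suantai and Cho [9] considered $Fix(T)\cap\Omega$ for a demicontractive mapping $T$. From an extragradient point $w_n$ they computed
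$$\begin{cases}s_n=w_n+\theta_n(w_n-w_{n-1}),\\ u_n=(1-\alpha_n)s_n+\alpha_nTs_n,\\ x_{n+1}=P_{D_n\cap Q_n}(x_1),\end{cases}\tag{1}$$
where $D_n,Q_n$ are half-spaces. They proved strong convergence to the solution nearest to $x_1$. The inertial term is meant to accelerate the method, but no rate is obtained. This raises the following question:

*When can convergence to the nearest solution be accelerated, and by how much?*

These problems can be written as $Fx=0$ for a single mapping $F$ (see Corollary 3.7). Fix a point $x_0$ and put
$$S=F^{-1}(0),\qquad x^*=P_Sx_0,\qquad d=\|x_0-x^*\|.$$
We measure regularity by an *error bound* with exponent $\gamma\in(0,1]$:
$$\operatorname{dist}(x,S)\le\kappa\|Fx\|^\gamma\quad\text{whenever }\|x-x_0\|\le d.\tag{2}$$

Pang [21] proved the rate $O(n^{-1/2})$ for Haugazeau's method under a linear error bound. He also gave a lower bound in a model of projection methods. Barros, Guigues, Behling and Santos [4] recently obtained rates for Halpern iterations under Hölder error bounds. For a different quantity, the residual $\|Fx_n\|$, the optimal rate for nonexpansive mappings is known exactly [14, 22].

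Faster methods are known in the presence of more structure. Nesterov's acceleration [19] applies to gradients of convex functions. Lee, Ryu and Yun [12] extend it to operators whose gradient part can be evaluated separately. For linear operators, and locally for smooth ones, polynomial methods exploit the shape of the spectrum [3, 20].

In this paper we show that acceleration requires neither a potential nor linearity. It is governed by the angle $\theta$ of a sector containing the numerical ranges of the derivatives of $F$. For firmly nonexpansive $F$ and $\gamma=1$, the best worst-case error of a deterministic method after $n$ evaluations is as follows.

| Class of $F$ | Order of the error, for fixed $\kappa>1$ |
|---|---|
| no further assumption | $n^{-1/2}$ |
| $3$-cyclically monotone | $n^{-2/3}$ |
| $m$-cyclically monotone | $n^{-(1-1/m)}$ |
| $\theta$-sectorial | $n^{-(1-\theta/\pi)}$ |

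The last three lines hold up to a logarithmic factor, and the lower bounds need dimension at least $3n+2$. The upper bounds are in Theorem 3.5 and Remark 4.4, and the lower bounds are in Theorem 4.3. To our knowledge, no global acceleration was known for these classes of nonlinear, non-gradient mappings.

The main tool is Lemma 3.1, which replaces the missing potential by a two-dimensional energy. Several ingredients come from elsewhere. We use the multiplier method of Zames and Falb [23], the continuation argument of Megretski and Rantzer [16], and exponential weights as in Lessard, Recht and Packard [13]. Representing a nonlocal operator by an extension to a half-plane is classical (see [6]). The inertial coefficients are those of discrete fractional calculus [15]. The lower bound uses the resisting oracle of Nemirovski and Yudin [18].

## 2. Preliminaries

Let $H$ be a real Hilbert space. Inner products on complexifications are linear in the first variable. For $u\in\ell^2(\mathbb Z;H)$ we write $\hat u(\xi)=\sum_nu_ne^{-in\xi}$.

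**Definition 2.1.** A mapping $F:H\to H$ is said to be:

(1) *firmly nonexpansive* if $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2$ for all $x,y$;

(2) *$m$-cyclically monotone*, where $m\ge2$, if $\sum_{j=1}^m\langle Fx_j,x_j-x_{j+1}\rangle\ge0$ whenever $x_{m+1}=x_1$;

(3) *admissible* if $S=F^{-1}(0)$ is nonempty, the conditions $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $x\in S$, and
$$S\subseteq D(y):=\{p\in H:\langle Fy,y-p\rangle\ge\|Fy\|^2\}\quad\text{for all }y\in H.$$

If $F$ is admissible, then $S=\bigcap_yD(y)$ is closed and convex. The firmly nonexpansive mappings are the mappings $(I-T)/2$ with $T$ nonexpansive, and each of them that has a zero is admissible.

**Definition 2.2.** Let $0<\theta\le\pi/2$. A linear operator $M$ is *$\theta$-sectorial* if
$$\cos\theta\,|\langle Mu,v\rangle-\langle Mv,u\rangle|\le\sin\theta\,(\langle Mu,u\rangle+\langle Mv,v\rangle)\quad\text{for all }u,v.\tag{3}$$
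A Lipschitz mapping $F:H\to H$ is *$\theta$-sectorial* if, for each finite-dimensional subspace $V$, the derivative of $P_VF|_V$ satisfies (3) almost everywhere in $V$. We denote by $\mathcal F_\theta$ the class of firmly nonexpansive $\theta$-sectorial mappings.

Condition (3) says that the complex numerical range of $M$ lies in the closed sector $|\arg z|\le\theta$. It is preserved by nonnegative linear combinations, limits, adjoints, inverses and the operation $M\mapsto A^*MA$. The class $\mathcal F_{\pi/2}$ contains every firmly nonexpansive mapping.

**Lemma 2.3** ([2]). *A real square matrix is $m$-cyclically monotone if and only if it is $(\pi/m)$-sectorial.*

Cyclic monotonicity passes to compressions and derivatives. Hence every Lipschitz $m$-cyclically monotone mapping is $(\pi/m)$-sectorial.

**Lemma 2.4.** *Let $F$ be firmly nonexpansive and $t>0$. There is a unique point $p_t$ with $Fp_t=t(x_0-p_t)$. If $S\ne\emptyset$, then*
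$$\|p_t-x^*\|^2\le d^2-\|p_t-x_0\|^2\le2d\operatorname{dist}(p_t,S).\tag{4}$$

*Proof.* The point $p_t$ is the fixed point of the contraction $x\mapsto(tx_0+x-Fx)/(1+t)$. Monotonicity gives $\langle x_0-p_t,p_t-x^*\rangle\ge0$, which is the first inequality. The second follows from $\|p_t-x_0\|\le d\le\|p_t-x_0\|+\operatorname{dist}(p_t,S)$. □

The next two lemmas are needed only in Corollary 3.7.

**Lemma 2.5** ([7]). *Suppose that $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, $f(\cdot,y)$ is upper semicontinuous on segments, and $f(x,\cdot)$ is convex and lower semicontinuous. For each $x\in H$ there is a unique $Jx\in C$ with*
$$f(Jx,y)+\langle y-Jx,Jx-x\rangle\ge0\quad\text{for all }y\in C.$$
*The resolvent $J$ is firmly nonexpansive and $Fix(J)=EP(f)$.*

The conditions on a bifunction used in [9] are:

(b1) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(b2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for some $c_1,c_2>0$;

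(b3) $f(x,\cdot)$ is convex and subdifferentiable;

(b4) $f$ is jointly sequentially weakly continuous.

**Lemma 2.6** ([1], [9, Lemma 2.7]). *Assume* (b1)–(b4). *For $v\in C$ and $\eta>0$, let $y$ minimize $\frac12\|\cdot-v\|^2+\eta f(v,\cdot)$ on $C$, and let $Wv$ minimize $\frac12\|\cdot-v\|^2+\eta f(y,\cdot)$ on $C$. Then, for $z\in C$ and $p\in EP(f)$,*
$$\eta[f(v,z)-f(v,y)]\ge\langle y-v,y-z\rangle,$$
$$\|Wv-p\|^2\le\|v-p\|^2-(1-2\eta c_1)\|v-y\|^2-(1-2\eta c_2)\|Wv-y\|^2.$$

## 3. Main Results

Throughout the rest of the paper,
$$0<\theta\le\frac\pi2,\qquad\alpha=2-\frac{2\theta}\pi\in[1,2).$$
In estimates, $C$ and the constants in $O(\cdot)$ depend only on $\theta$. For $0<\tau\le1$ and $|\xi|\le\pi$, put
$$\omega=\tau+i\xi,\qquad\Lambda(\xi)=\sqrt{\xi^2\sin^2\theta+\tau^2}+i\xi\cos\theta.$$
Note that $|\Lambda|=|\omega|$.

We begin with an inequality that holds along every sequence of points.

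**Lemma 3.1.** *For each $\tau\in(0,1]$ there is a continuous function $Z:[-\pi,\pi]\to\mathbb C$ with*
$$|Z(\xi)-\Lambda(\xi)|\le C|\omega|^2\tag{5}$$
*and the following property. If $F$ is $\theta$-sectorial, $p\in H$, $u\in\ell^2(\mathbb Z;H)$ and*
$$g_n=e^{\tau n}\big(F(p+e^{-\tau n}u_n)-Fp\big),\tag{6}$$
*then*
$$\operatorname{Re}\int_{-\pi}^{\pi}Z(\xi)\langle\hat u(\xi),\hat g(\xi)\rangle\,d\xi\ge0.\tag{7}$$

*Proof.* The idea is to span the points $p+e^{-\tau n}u_n$ by a surface and integrate (3) over it. The surface is chosen so that all other values of $F$ drop out.

**Step 1: definition of $Z$.** Let $\Pi=(0,1)\times(0,\infty)$, with coordinates $(s,r)$, and let $E=(\frac13,\frac23)\times(0,1)$. Put
$$\mathcal H_\xi=\{U\in H^1(\Pi;\mathbb C):U(1,\cdot)=e^{i\xi}U(0,\cdot)\},$$
and let $\mathcal H_\xi^0$ be the subspace of functions vanishing on $E$. With $\partial=\partial_s-\tau$, define
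$$B(U,\Psi)=\int_\Pi\sin\theta\,\big(\partial U\,\overline{\partial\Psi}+U_r\overline{\Psi_r}\big)+\cos\theta\,\big(U_r\overline{\partial\Psi}-\partial U\,\overline{\Psi_r}\big).$$
Since $|U|$ has equal traces at $s=0$ and $s=1$,
$$\|U\|_*^2:=\|\partial U\|_2^2+\|U_r\|_2^2=\|\nabla U\|_2^2+\tau^2\|U\|_2^2.$$
Moreover,
$$\operatorname{Re}B(U,U)=\sin\theta\,\|U\|_*^2,\qquad|B(U,\Psi)|\le\|U\|_*\|\Psi\|_*.$$
By the Lax–Milgram theorem, there is a unique $U^\xi\in\mathcal H_\xi$ such that $U^\xi=e^{\tau s}$ on $E$ and $B(U^\xi,\cdot)$ vanishes on $\mathcal H_\xi^0$. Set $Z(\xi)=B(U^\xi,U^\xi)$. Then
$$B(U^\xi,\Psi)=Z(\xi)\,\bar c\quad\text{if }\Psi\in\mathcal H_\xi\text{ and }\Psi=ce^{\tau s}\text{ on }E.\tag{8}$$

Multiplication by $\exp(i\xi\max\{0,3s-2\})$ identifies $\mathcal H_0$ with $\mathcal H_\xi$ without changing values on $E$. The transported forms depend continuously on $\xi$, hence so do $U^\xi$ and $Z$. Uniqueness gives $U^{-\xi}=\overline{U^\xi}$.

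**Step 2: proof of (5).** For $\Psi\in\mathcal H_\xi$, let
$$\psi(r)=\int_0^1\Psi(s,r)e^{-i\xi s}ds,\qquad\ell(\Psi)=\psi(0).$$
Put $\zeta=i\xi-\tau$, so that $\int_0^1\partial\Psi\,e^{-i\xi s}ds=\zeta\psi$. For $Y=e^{i\xi s-\mu r}$ with $\mu>0$, integration by parts in $r$ gives
$$B(Y,\Psi)=(\mu\sin\theta+\zeta\cos\theta)\overline{\ell(\Psi)}+\big[(|\omega|^2-\mu^2)\sin\theta+2\tau\mu\cos\theta\big]\int_0^\infty e^{-\mu r}\bar\psi\,dr,$$
$$B(\Psi,Y)=(\mu\sin\theta-\bar\zeta\cos\theta)\ell(\Psi)+\big[(|\omega|^2-\mu^2)\sin\theta-2\tau\mu\cos\theta\big]\int_0^\infty e^{-\mu r}\psi\,dr.$$
The first bracket vanishes at $\mu_+$ and the second at $\mu_-$, where
$$\mu_\pm=\frac{\sqrt{\xi^2\sin^2\theta+\tau^2}\pm\tau\cos\theta}{\sin\theta}\in(0,C|\omega|].$$
The corresponding functions $Y_\pm$ therefore satisfy
$$B(Y_+,\Psi)=\Lambda\overline{\ell(\Psi)},\qquad B(\Psi,Y_-)=\Lambda\ell(\Psi).\tag{9}$$

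The trace inequality gives $|\ell(\Psi)|\le C\|\Psi\|_{H^1((0,1)^2)}$. For $\Psi\in\mathcal H_\xi^0$, Poincaré's inequality on the unit square then gives $|\ell(\Psi)|\le C\|\Psi\|_*$.

Fix a smooth function $\chi$ which equals $1$ on $E$ and vanishes near $s=0$, near $s=1$ and for $r\ge2$. Put $R_\pm=\chi\,(e^{\tau s}-Y_\pm)$. The function $e^{\tau s}-Y_\pm$ vanishes at the origin and has gradient $O(|\omega|)$. Hence
$$\|R_\pm\|_*+|\ell(R_\pm)|\le C|\omega|.$$
Write $U^\xi=Y_++R_++R_0$, where $R_0\in\mathcal H_\xi^0$. Since $B(U^\xi,R_0)=0$, (9) gives
$$\sin\theta\,\|R_0\|_*^2\le|B(Y_++R_+,R_0)|\le C|\omega|\,\|R_0\|_*.$$
Thus $\|R_0\|_*+|\ell(R_0)|\le C|\omega|$. Taking $\Psi=Y_-+R_-$ in (8) and using (9), we obtain
$$Z=\Lambda\big(1+\ell(R_++R_0)\big)+\Lambda\overline{\ell(R_-)}+B(R_++R_0,R_-)=\Lambda+O(|\omega|^2).$$

**Step 3: proof of (7).** The left side of (7) is continuous in $u\in\ell^2$, so we may assume that $u$ has finite support. Let $V$ be the span of $p$ and the $u_n$. Replacing $F$ by $P_VF|_V$ does not change (7). Mollification in $V$ preserves the Lipschitz constant and (3). We may therefore assume that $F:V\to V$ is smooth and that its derivative satisfies (3) everywhere.

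Define $U$ on the half-plane $\mathbb R\times(0,\infty)$ by
$$U(s+n,r)=\frac1{2\pi}\int_{-\pi}^\pi e^{in\xi}U^\xi(s,r)\,\hat u(\xi)\,d\xi,\qquad(s,r)\in\Pi,\ n\in\mathbb Z.$$
This function is real, that is, $V$-valued, and its traces on adjacent strips agree. By Parseval's identity, it belongs to $H^1$ of the half-plane. On $E+(n,0)$ it equals $e^{\tau(s-n)}u_n$.

Put $X=p+e^{-\tau s}U$ and $\Gamma=e^{\tau s}(F(X)-Fp)$. Then $\|\Gamma\|\le\operatorname{Lip}(F)\|U\|$ pointwise, and
$$\partial\Gamma=F'(X)\partial U,\qquad\Gamma_r=F'(X)U_r.$$
So $\Gamma\in H^1$, and (3) gives
$$\iint\sin\theta\,\big(\langle\partial U,\partial\Gamma\rangle+\langle U_r,\Gamma_r\rangle\big)+\cos\theta\,\big(\langle U_r,\partial\Gamma\rangle-\langle\partial U,\Gamma_r\rangle\big)\ge0.\tag{10}$$
For almost every $\xi$, the function $\Gamma^\xi=\sum_ne^{-in\xi}\Gamma(\cdot+n,\cdot)$ has coordinates in $\mathcal H_\xi$ and equals $e^{\tau s}\hat g(\xi)$ on $E$. By Parseval's identity and (8), applied in each coordinate, the integral in (10) equals $\frac1{2\pi}\int Z\langle\hat u,\hat g\rangle\,d\xi$. □

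For $\beta,\lambda>0$ and $|w|<1$, define
$$K(w)=\lambda\,\frac{w\,(1+\beta(1-w))}{(1-w)^\alpha}=\sum_{j\ge1}K_jw^j.\tag{11}$$
Also put
$$q(\xi)=|1-e^{\tau-i\xi}|^2=(e^\tau-1)^2+4e^\tau\sin^2(\xi/2),$$
so that $|\omega|^2/3\le q\le3|\omega|^2$.

**Lemma 3.2.** *There are $\beta\ge1$ and $\lambda>0$, depending only on $\theta$, such that*
$$\operatorname{Re}\big[(Z+q)K(e^{-\omega})\big]\ge-q/2\quad\text{for all }0<\tau\le1,\ |\xi|\le\pi.\tag{12}$$

*Proof.* Suppose first that $|\omega|\le1/\beta$. We have
$$Z+q=\Lambda(1+O(|\omega|)),\qquad\frac{e^{-\omega}}{(1-e^{-\omega})^\alpha}=\omega^{-\alpha}(1+O(|\omega|)),$$
and $1+\beta(1-e^{-\omega})=1+\beta\omega+O(|\omega|)$. Hence
$$\big|\lambda^{-1}(Z+q)K(e^{-\omega})-\Lambda\omega^{-\alpha}(1+\beta\omega)\big|\le C_0|\omega|^{2-\alpha},\tag{13}$$
where $C_0$ does not depend on $\beta$ or $\lambda$.

To estimate the main term we may assume $\xi\ge0$. Let $\phi=\arg\omega$. Then $\Lambda\omega^{-\alpha}=|\omega|^{1-\alpha}e^{-ia(\phi)}$, where
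$$a(\phi)=\alpha\phi-\arcsin(\cos\theta\sin\phi).$$
The derivative
$$a'(\phi)=\alpha-\frac{\cos\theta}{\sqrt{1+\sin^2\theta\tan^2\phi}}$$
is nonnegative and nondecreasing. Also $a(0)=0$, and our choice of $\alpha$ gives $a(\pi/2)=\pi/2$. By convexity, $0\le a\le\phi$. Since $\beta|\omega|\le1$,
$$\operatorname{Re}\big[e^{-ia}(1+\beta\omega)\big]=\cos a+\beta|\omega|\cos(\phi-a)\ge\beta|\omega|(\cos a+\sin a)\ge\beta|\omega|.$$
Choose $\beta=\max\{1,C_0\}$. By (13), the left side of (12) is then nonnegative.

If $|\omega|\ge1/\beta$, then $q\ge1/(3\beta^2)$. Since $|1-e^{-\omega}|^2=e^{-2\tau}q$, we also have $|(Z+q)K(e^{-\omega})|\le C\lambda$. A sufficiently small $\lambda$ gives (12). □

Fix these $\beta$ and $\lambda$. For $0<\tau\le1$, consider the iteration
$$x_n=x_0-\sum_{j=1}^nK_je^{-2\tau j}\,Fx_{n-j},\qquad n\ge1.\tag{14}$$
Put $t(\tau)=1/K(e^{-2\tau})$. By (11),
$$C^{-1}\tau^\alpha\le t(\tau)\le C\tau^\alpha,\qquad|K_j|\le Cj.\tag{15}$$

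**Remark 3.3.** Iteration (14) is inertial. For $\tau=0$ it reads
$$x_{n+1}=x_n+\sum_{j=1}^n\vartheta_j(x_{n+1-j}-x_{n-j})-\lambda\big(Fx_n+\beta(Fx_n-Fx_{n-1})\big),$$
where $Fx_{-1}:=0$ and $\vartheta_j=(-1)^{j-1}\binom{\alpha-1}j\ge0$. For $\theta<\pi/2$, these weights sum to one and decay like $j^{-\alpha}$. The factors $e^{-2\tau j}$ add friction and a pull towards $x_0$.

**Theorem 3.4.** *Let $F\in\mathcal F_\theta$, $0<\tau\le1$ and $t=t(\tau)$. The sequence (14) satisfies*
$$\|x_n-p_t\|\le C\tau^{-6}e^{-\tau n}\|x_0-p_t\|\quad\text{for all }n\ge0.$$

*Proof.* Write $p=p_t$ and $u_n=e^{\tau n}(x_n-p)$. Extend all sequences by zero to $n<0$. Let $\mathcal N$ be the map $u\mapsto g$ defined by (6), so that $\|(\mathcal Nu)_n\|\le\|u_n\|$. Let $\mathcal K$ be convolution with $(K_je^{-\tau j})_{j\ge1}$. Its symbol is $K(e^{-\omega})$, and $\|\mathcal K\|\le C\tau^{-2}$ by (15).

Since $x_0-p=K(e^{-2\tau})Fp$, iteration (14) becomes
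$$u=h-\mathcal K\mathcal Nu,\qquad h_n=e^{\tau n}\Big(\sum_{j>n}K_je^{-2\tau j}\Big)Fp\quad(n\ge0).\tag{16}$$
We study the more general recursion
$$u=h-\varepsilon\mathcal K\mathcal Nu,\qquad0\le\varepsilon\le1,\tag{17}$$
for an arbitrary sequence $h$ supported on $n\ge0$. It has a unique solution supported on $n\ge0$, and $u_n$ depends only on $h_0,\dots,h_n$.

Suppose first that both $h$ and $u$ lie in $\ell^2$. Put $g=\varepsilon\mathcal Nu$ and note that $\varepsilon F\in\mathcal F_\theta$. Firm nonexpansiveness at consecutive points gives
$$\langle u_n-e^\tau u_{n-1},\,g_n-e^\tau g_{n-1}\rangle\ge\|g_n-e^\tau g_{n-1}\|^2.$$
Sum over $n$, use Parseval's identity and add (7). This yields
$$\operatorname{Re}\int(Z+q)\langle\hat u,\hat g\rangle\,d\xi\ge\int q\|\hat g\|^2d\xi.$$
Substituting $\hat u=\hat h-K(e^{-\omega})\hat g$ and applying (12), we get
$$\frac12\int q\|\hat g\|^2d\xi\le\operatorname{Re}\int(Z+q)\langle\hat h,\hat g\rangle\,d\xi.$$
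Since $q\ge\tau^2/3$ and $|Z+q|\le C$, it follows that $\|g\|_2\le C\tau^{-2}\|h\|_2$. Therefore
$$\|u\|_2\le R\|h\|_2,\qquad R=C\tau^{-4}.\tag{18}$$

Next we remove the assumption $u\in\ell^2$. Call $\varepsilon$ *good* if $h\in\ell^2$ always implies $u\in\ell^2$ in (17). The value $0$ is good. Let $\|\cdot\|_{[N]}$ denote the $\ell^2$ norm over the indices $0,\dots,N$. If $\varepsilon$ is good, truncating $h$ shows that $\|u\|_{[N]}\le R\|h\|_{[N]}$ for every $h$.

Let $u$ solve (17) with parameter $\varepsilon'$. It also solves (17) with parameter $\varepsilon$ and input $h-(\varepsilon'-\varepsilon)\mathcal K\mathcal Nu$. Hence
$$\|u\|_{[N]}\le R\|h\|_2+R|\varepsilon'-\varepsilon|\,\|\mathcal K\|\,\|u\|_{[N]}.$$
So $\varepsilon'$ is good whenever $|\varepsilon'-\varepsilon|\le1/(2R\|\mathcal K\|)$. After finitely many such steps, $1$ is good.

Finally, the input in (16) satisfies
$$\|h_n\|\le e^{-\tau n/2}\sum_j|K_j|e^{-\tau j/2}\,\|Fp\|\le C\tau^{-2}e^{-\tau n/2}\,t\|x_0-p\|.$$
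Since $t\le C\tau$, we get $\|h\|_2\le C\tau^{-2}\|x_0-p\|$. Now (18) completes the proof. □

Thus (14) converges on the time scale $t^{-1/\alpha}$, up to a logarithm, whereas the contraction in Lemma 2.4 guarantees the time scale $t^{-1}$. We now use (14) to generate cuts for a hybrid method.

**Algorithm 3.1. Initialization.** Choose $\theta\in(0,\pi/2]$ and $x_0\in H$. Set $z_1=x_0$ and $n=1$.

**Step 1.** If $n$ is a power of two (including $n=1$), restart (14) from $x_0$ with
$$\tau=\min\Big\{1,\frac{10\log(2n)}n\Big\}.$$

**Step 2.** Compute the next iterate of the current run of (14), and call it $y_n$.

**Step 3.** Put $Q_n=\{p:\langle z_n-p,x_0-z_n\rangle\ge0\}$ and compute
$$z_{n+1}=P_{Q_n\cap D(z_n)\cap D(y_n)}(x_0).$$
Increase $n$ by one and return to Step 1.

Each iteration needs two new values of $F$ and one projection onto the intersection of three half-spaces. The numbers $\kappa$, $\gamma$ and $d$ are not used.

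**Theorem 3.5.** *Let $F$ be admissible and let $\{z_n\}$ be generated by Algorithm 3.1.*

(1) *The sequence $\{z_n\}$ is well defined and converges strongly to $x^*$.*

(2) *If, in addition, $F\in\mathcal F_\theta$ and the error bound (2) holds, then*
$$\|z_n-x^*\|^2\le C\kappa\,d^{1+\gamma}\Big(\frac{\log n}n\Big)^{\alpha\gamma}\quad\text{for all }n\ge2.$$
*In particular, for $\gamma=1$,*
$$\|z_n-x^*\|\le C\sqrt\kappa\,d\,\Big(\frac{\log n}n\Big)^{1-\theta/\pi}.\tag{19}$$

*Proof.* (1) This is the usual argument for hybrid methods [5, 17]. We have $S\subseteq Q_1=H$. If $S\subseteq Q_n$, then the set in Step 3 contains $S$, and the characterization of projections gives $S\subseteq Q_{n+1}$.

Put $\delta_n=d^2-\|z_n-x_0\|^2$. Since $x^*,z_{n+1}\in Q_n$ and $z_{n+1}\in D(z_n)$,
$$\|z_n-x^*\|^2\le\delta_n,\qquad\|Fz_n\|^2\le\|z_{n+1}-z_n\|^2\le\delta_n-\delta_{n+1}.\tag{20}$$
Thus $\{z_n\}$ is bounded, $\{\delta_n\}$ is nonincreasing and $Fz_n\to0$. Every weak cluster point of $\{z_n\}$ lies in $S$, so its distance from $x_0$ is at least $d$. Weak lower semicontinuity of the norm gives $\delta_n\to0$.

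(2) We may assume $d>0$. Choose the power of two $L$ with $2L\le n<4L$. Consider the run of (14) started at iteration $L$, with parameters $\tau$ and $t=t(\tau)$. By (15),
$$t\le C(\log n/n)^\alpha.$$
Put $p=p_t$, $y=y_{2L-1}$ and $z=z_{2L}$. The point $y$ is the $L$-th iterate of this run, and $e^{-\tau L}\le\tau^{10}$. Theorem 3.4, (4) and (15) give
$$\|y-p\|\le C\tau^4d\le Ct^2d.$$
Both $p$ and $z$ lie within distance $d$ of $x_0$. Since $z\in D(y)$,
$$\begin{aligned}0\le\langle Fy,y-z\rangle&=\langle Fp,p-z\rangle+\langle Fp,y-p\rangle+\langle Fy-Fp,y-z\rangle\\&\le t\langle x_0-p,p-z\rangle+Ct^2d^2.\end{aligned}$$
It follows that
$$\|z-x_0\|^2\ge\|p-x_0\|^2+2\langle x_0-p,p-z\rangle\ge\|p-x_0\|^2-Ctd^2.$$
By (20), (4) and the error bound,
$$\|z_n-x^*\|^2\le\delta_{2L}\le2d\operatorname{dist}(p,S)+Ctd^2\le2\kappa d(td)^\gamma+Ctd^2.$$
The error bound at $x_0$ gives $d\le\kappa d^\gamma$. Since $t\le Ct^\gamma$, the last term is at most $C\kappa d^{1+\gamma}t^\gamma$. □

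If any solution is acceptable, Theorem 3.4 gives an accelerated linear rate.

**Corollary 3.6.** *Let $F\in\mathcal F_\theta$, let $S\ne\emptyset$, and suppose that $\operatorname{dist}(x,S)\le\kappa\|Fx\|$ on $H$ for a known $\kappa\ge1$. For $0<\epsilon\le1/2$, a point within distance $\epsilon d$ of $S$ can be found with*
$$O\big(\kappa^{\pi/(2\pi-2\theta)}\log(2\kappa)\log(1/\epsilon)\big)$$
*evaluations of $F$.*

*Proof.* Choose $\tau$ of order $\kappa^{-1/\alpha}$ with $t(\tau)\le1/(4\kappa)$. Then $\operatorname{dist}(p_t,S)\le d/4$. After $O(\tau^{-1}\log(2\kappa))$ steps of (14), we have $\|x_n-p_t\|\le d/4$. The distance to $S$ has been halved, and we repeat the procedure from $x_n$. □

For $3$-cyclically monotone mappings the power of $\kappa$ is $3/4$. It lies between the power $1$ for general nonexpansive problems and Nesterov's power $1/2$ for gradients.

We now return to the split equilibrium problem.

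**Corollary 3.7.** *Let $T:H_1\to H_1$, let $S=Fix(T)\cap\Omega\ne\emptyset$, and let $\rho>0$ satisfy $\rho\ge\|A\|$. Apply Algorithm 3.1 to*
$$F=\tfrac13\big(F_0+F_1+\rho^{-2}A^*F_2A\big).$$

(1) *Suppose that $T$ is $k$-demicontractive, that is, $0\le k<1$ and*
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\quad\text{for }x\in H_1,\ p\in Fix(T).$$
*Suppose also that $I-T$ is demiclosed at zero and that $f_1,f_2$ satisfy* (b1)–(b4). *Take $F_0=\frac{1-k}2(I-T)$ and $F_i=\frac12(I-W_iP_{C_i})$, where $W_i$ is the mapping of Lemma 2.6 for $f_i$, with $2\eta\max\{c_1,c_2\}<1$. Then $z_n\to P_Sx_0$.*

(2) *Suppose that $T$ is nonexpansive and $I-T$ is $m$-cyclically monotone. Suppose also that $f_1,f_2$ satisfy the hypotheses of Lemma 2.5 and*
$$\sum_{j=1}^mf_i(x_j,x_{j+1})\le0\quad\text{whenever }x_j\in C_i,\ x_{m+1}=x_1.\tag{21}$$
*Take $F_0=\frac12(I-T)$, $F_i=I-J_i$ and $\theta=\pi/m$, where $J_i$ is the resolvent of $f_i$. Then $z_n\to P_Sx_0$. If the error bound (2) holds with $\gamma=1$, then*
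$$\|z_n-P_Sx_0\|\le C\sqrt\kappa\,d\,(\log n/n)^{1-1/m},\qquad n\ge2.$$

*Proof.* In both cases each $F_i$ is admissible, with zero set $Fix(T)$ or $EP(f_i)$. This needs checking only for the extragradient mappings.

By Lemma 2.6, $WP_C$ does not increase distances to points of $EP(f)$. Hence it fixes these points, and they lie in all the corresponding half-spaces $D(y)$. Suppose that $x_n\rightharpoonup x$ and $x_n-WP_Cx_n\to0$. Firm nonexpansiveness of $P_C$ and the second inequality of Lemma 2.6 give $x_n-P_Cx_n\to0$ and $P_Cx_n-y_n\to0$, where $y_n$ is the intermediate point. The first inequality and (b4) then give $x\in EP(f)$.

For $p\in S$, we now have
$$\langle Fx,x-p\rangle\ge\tfrac13\big(\|F_0x\|^2+\|F_1x\|^2+\rho^{-2}\|F_2Ax\|^2\big)\ge\|Fx\|^2.$$
Hence $F$ is admissible with zero set $S$, and Theorem 3.5(1) applies.

In case (2), $F$ is an average of firmly nonexpansive mappings. For a cycle of length $m$ and $i=1,2$, the definition of $J_i$ gives
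$$\sum_j\langle F_ix_j,x_j-x_{j+1}\rangle\ge-\sum_jf_i(J_ix_j,J_ix_{j+1})+\frac12\sum_j\|F_ix_j-F_ix_{j+1}\|^2\ge0.$$
Thus $F$ is $m$-cyclically monotone, so $F\in\mathcal F_{\pi/m}$ and (19) applies. □

For example, (21) holds for $f(x,y)=\langle Mx,y-x\rangle+\varphi(y)-\varphi(x)$ when $M$ is $(\pi/m)$-sectorial, with an arbitrary convex function $\varphi$ and an arbitrary convex constraint set.

## 4. Examples and Lower Bounds

In this section we construct examples on which no deterministic method attains a better exponent. Define numbers $\mu_j$ by
$$\sum_{j\ge1}\mu_jz^j=\frac z{(1-z)^\alpha},\qquad\mu_j=0\ \text{ for }j\le0.$$
For $j\ge1$ we have
$$1\le\mu_j=\prod_{i=1}^{j-1}\Big(1+\frac{\alpha-1}i\Big)\le3j^{\alpha-1},$$
and $\mu_{j+1}/\mu_j\to1$.

**Lemma 4.1.** *The matrix $G=(\mu_j-\mu_{j-i})_{i,j=1}^N$ is $\theta$-sectorial, and $\langle G\nu,\nu\rangle\ge\frac14\|\nu\|^2$ for all $\nu\in\mathbb R^N$.*

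*Proof.* Let $b(z)=-(1-z)^\alpha/z=\sum_{n\ge-1}b_nz^n$. For $0<\xi<2\pi$,
$$b(e^{i\xi})=\big(2\sin(\xi/2)\big)^\alpha e^{i\theta(1-\xi/\pi)}.$$
Hence $|\arg b|\le\theta$. Since $\cos(\theta(1-\xi/\pi))\ge\sin(\xi/2)$, we also have $\operatorname{Re}b\ge|b|^2/4$.

By Parseval's identity, the Toeplitz matrix $B_L=(b_{k-i})_{i,k=1}^L$ is $\theta$-sectorial and satisfies $\langle B_Ly,y\rangle\ge\frac14\|B_Ly\|^2$. Its inverse is
$$(B_L^{-1})_{ij}=\frac{\mu_j\,\mu_{L+1-i}}{\mu_{L+1}}-\mu_{j-i}.$$
Indeed, this expression vanishes for $i=0$ and for $i>L$, while $\sum_nb_n\mu_{l-n}$ equals $-1$ for $l=0$ and $0$ otherwise. Thus $B_L^{-1}$ has both stated properties. Its leading $N\times N$ block tends to $G$ as $L\to\infty$. □

**Example 4.2.** Let $e_0,\dots,e_N$ be orthonormal, let $\sigma>0$, and put
$$a_i=e_0+\sigma e_i,\qquad v_i(x)=1-\langle a_i,x\rangle\quad(1\le i\le N),\qquad M=\mathbf 1\mathbf 1^T+4\sigma^2G.$$
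By Lemma 4.1, $M$ is $\theta$-sectorial and
$$\langle M\nu,\nu\rangle\ge\Big(\sum_i\nu_i\Big)^2+\sigma^2\|\nu\|^2=\Big\|\sum_i\nu_ia_i\Big\|^2.\tag{22}$$
Hence the strongly monotone complementarity problem
$$\nu\ge0,\qquad M\nu\ge v(x),\qquad\langle\nu,M\nu-v(x)\rangle=0\tag{23}$$
has a unique solution $\nu(x)$. Define
$$Fx=-\sum_i\nu_i(x)a_i.$$
This mapping has the following properties.

(1) *$F\in\mathcal F_\theta$, and $F$ is $m$-cyclically monotone if $\theta=\pi/m$.* For a cycle $(x_l)$, put $\nu^l=\nu(x_l)$. By (23),
$$\sum_l\langle Fx_l,x_l-x_{l+1}\rangle=\sum_l\langle\nu^l,v(x_l)-v(x_{l+1})\rangle\ge\sum_l\langle\nu^l,M(\nu^l-\nu^{l+1})\rangle.$$
For two points, this and (22) give firm nonexpansiveness. For $m$ points, apply Lemma 2.3 to $M^T$.

To check sectoriality for general $\theta$, note that finitely many closed polyhedra cover $H$, on each of which $F$ is affine. The linear parts are $A_J^*M_{JJ}^{-1}A_J$, where $J\subseteq\{1,\dots,N\}$ and $A_Jx=(\langle a_i,x\rangle)_{i\in J}$. All of them satisfy (3). Almost every point of a finite-dimensional subspace $V$ is interior, relative to $V$, to one of these polyhedra.

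(2) *The zero set is $S=\{x:v(x)\le0\}$, and a linear error bound holds on $H$.* The first assertion is immediate from (23). All entries of $M$ are at most
$$\kappa_0=1+12\sigma^2N^{\alpha-1}.$$
For $x\notin S$, the point $x+(\max_iv_i(x))e_0$ lies in $S$. Therefore
$$\operatorname{dist}(x,S)\le\max_iv_i(x)\le\kappa_0\sum_i\nu_i(x)=-\kappa_0\langle Fx,e_0\rangle\le\kappa_0\|Fx\|.\tag{24}$$

(3) *If $1\le k\le N$ and $x\perp e_k,\dots,e_N$, then $Fx$ is determined by $x$ and $e_0,\dots,e_k$.* Indeed, $v_i(x)=v_k(x)$ for $i\ge k$, and $M_{ij}=M_{kj}$ for $j\le k\le i$. So the solution of the leading $k$-dimensional part of (23), extended by zeros, solves (23).

(4) *For $x_0=0$ and $\delta=\sigma^2/(N+\sigma^2)$, we have*
$$x^*=\frac1{N+\sigma^2}\sum_ia_i,\qquad d^2=\langle x^*,e_0\rangle=1-\delta.\tag{25}$$
Indeed, this point is a nonnegative combination of the $a_i$, and all constraints are active at it.

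By a *deterministic method with $n$ evaluations* we mean any rule which chooses $n$ points of $H$ successively, observes $F$ at each of them, and then returns a point $\hat x$. It may know $\theta$, $\kappa$ and $\gamma$. Its memory and all other computations are unrestricted.

**Theorem 4.3.** *Let $n\ge1$, $\dim H\ge3n+2$ and $x_0=0$. Fix a deterministic method with $n$ evaluations.*

(1) *For each $\kappa>1$, there is $F\in\mathcal F_\theta$ with $d>0$ and $\operatorname{dist}(x,S)\le\kappa\|Fx\|$ on $H$, such that*
$$\|\hat x-x^*\|^2\ge\frac{d^2}2\cdot\frac{\kappa-1}{\kappa-1+48n^\alpha}.$$

(2) *For each $\gamma\in(0,1)$, there is $F\in\mathcal F_\theta$ with $d\le1$, satisfying the error bound (2) with $\kappa=26$, such that*
$$\|\hat x-x^*\|^2\ge n^{-\alpha\gamma}/32.$$

*If $\theta=\pi/m$, these mappings can be chosen $m$-cyclically monotone.*

*Proof.* (1) Use Example 4.2 with $N=2n$, and fix $e_0$. After the $k$-th query, choose a unit vector $e_k$ orthogonal to the earlier $e_i$ and to the first $k$ query points. Answer the query as in property (3). After the method returns $\hat x$, choose $e_{n+1},\dots,e_N$ in the same way, and orthogonal to $\hat x$ as well.

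By property (3), all answers agree with the resulting mapping $F$. By (25),
$$\|\hat x-x^*\|^2\ge\frac{n\sigma^2}{(N+\sigma^2)^2}=\frac{d^2\delta}2.\tag{26}$$
Take $\sigma^2=(\kappa-1)/(12N^{\alpha-1})$. Then $\kappa_0=\kappa$, and the assertion follows from $N^\alpha\le4n^\alpha$.

(2) Take $N=2n$ and $\sigma^2=N^{1-\alpha\gamma}$. Then
$$\tfrac12N^{-\alpha\gamma}\le\delta\le N^{-\alpha\gamma},\qquad d^2\ge\tfrac12,\qquad\kappa_0\le13N^{\alpha(1-\gamma)}.$$
Define
$$Q=\{x:\langle e_0,x\rangle\ge1-\delta,\ \langle a_i,x\rangle\ge1-\delta\text{ for all }i\},\qquad\tilde F=\tfrac12(F+I-P_Q).$$
The mapping $I-P_Q$ is firmly nonexpansive and is the gradient of a convex function. Hence $\tilde F$ inherits property (1). Its zero set is $\tilde S=S\cap Q$, whose nearest point to $0$ is still $x^*$.

Property (3) also persists. If $x\perp e_k,\dots,e_N$, project $x$ onto the set defined by the $e_0$-constraint and the constraints with $i<k$. The projection is still orthogonal to $e_k,\dots,e_N$, so it lies in $Q$ and equals $P_Qx$. Thus (26) holds for $\tilde F$ and gives the stated lower bound.

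It remains to check the error bound. Let $\|x\|\le d$ and $r=\operatorname{dist}(x,\tilde S)$, so that $r\le2$.

If $\operatorname{dist}(x,Q)\ge r/2$, then
$$r\|\tilde Fx\|\ge\langle\tilde Fx,x-P_{\tilde S}x\rangle\ge\tfrac12\operatorname{dist}(x,Q)^2\ge r^2/8.$$
Hence $r\le2^{1-\gamma}r^\gamma\le8\|\tilde Fx\|^\gamma$.

If $\operatorname{dist}(x,Q)<r/2$, then $r\le2\delta$, because $Q+\delta e_0\subseteq\tilde S$. Moving from $x$ in the direction $e_0$ shows that
$$r\le\max\{\max_iv_i(x),\operatorname{dist}(x,Q)\},$$
so $r\le\max_iv_i(x)$. Also $\langle x-P_Qx,e_0\rangle\le0$, because $Q+e_0\subseteq Q$. By (24), $r\le2\kappa_0\|\tilde Fx\|$. Consequently,
$$r\le(2\delta)^{1-\gamma}(2\kappa_0\|\tilde Fx\|)^\gamma\le26\|\tilde Fx\|^\gamma.\qquad\square$$

**Remark 4.4.** For $\theta=\pi/2$ and a linear error bound on $H$ with $\kappa\ge1$, the logarithm can be removed. Let $T=I-2F$ and use Halpern's iteration [8],
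$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n.$$
Lieder [14] proved that $\|Fx_n\|\le d/(n+1)$. Hence
$$\langle x_0-x^*,x_n-x^*\rangle\le d\operatorname{dist}(x_n,S)\le\kappa d^2/(n+1).$$
The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ now gives
$$(n+2)^2\|x_{n+1}-x^*\|^2\le(n+1)^2\|x_n-x^*\|^2+2\kappa d^2.$$
Therefore $\|x_n-x^*\|^2\le2\kappa d^2/(n+1)$. For $2\le\kappa\le n$, this matches Theorem 4.3(1) up to an absolute constant.

Theorem 4.3 applies in particular to method (1) with $f_1=f_2=0$ and $C_i=H_i$. No deterministic choice of its inertial parameters gives a worst-case order better than $n^{-1/2}$ over this class of nonexpansive mappings.

**Remark 4.5.** The power of $\kappa$ in Corollary 3.6 is also optimal for deterministic methods in infinite dimensions. Suppose that a power $s<1/\alpha$ were possible. Given $F\in\mathcal F_\theta$ with linear error bound constant $2$, apply that method to
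$$x\mapsto\frac{Fx+t(x-x_0)}{1+t},\qquad t=\epsilon^2.$$
This mapping lies in $\mathcal F_\theta$, has error bound constant $(1+t)/t$, and has the unique zero $p_t$. By (4), $\|p_t-x^*\|\le2\epsilon d$. We would therefore find $x^*$ to accuracy $3\epsilon d$ with $O(\epsilon^{-2s}\log^2(1/\epsilon))$ evaluations, contrary to Theorem 4.3(1).

## 5. Conclusion

We have determined the optimal exponent for computing the nearest zero of a firmly nonexpansive sectorial mapping under an error bound. The main results are as follows:

(1) Under a linear error bound, Algorithm 3.1 has relative error $O(\sqrt\kappa\,(\log n/n)^{1-\theta/\pi})$ on $\mathcal F_\theta$. This improves on the order $n^{-1/2}$ whenever $\theta<\pi/2$.

(2) In infinite dimensions, and for $2\le\kappa\le n^\alpha$, this bound is optimal among deterministic methods in both $n$ and $\kappa$, up to the logarithm. Under a Hölder error bound, the optimal exponent is $\gamma(1-\theta/\pi)$.

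(3) Given a bound on $\|A\|$, the algorithm converges strongly for the split pseudomonotone and demicontractive problem of [9]. With resolvents, $m$-cyclically monotone data and a linear error bound, it attains the exponent $1-1/m$.

Our bounds count evaluations of $F$ only, and iteration (14) stores all values from its current run. The constants $\beta$ and $\lambda$ have been shown to exist but have not been computed. We do not know whether the logarithm can be removed for $0<\theta<\pi/2$.
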